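\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\Argmin}{Argmin}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\OP}{\mathcal{O}_P}
\newcommand{\eps}{\varepsilon}

\title{\bf An elementary proof of the convergence rate for black-box
optimization via marginal means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a simulator is costly to run, its minimizer may have to be inferred from a
single batch of $n$ evaluations. For a generalized additive objective with $k$
derivatives and an unknown increasing link, the main theorem of \citet{kim2025}
states that their marginal means estimator has optimality gap
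$\OP(n^{-k/(4k+2)})$. Their argument imports an $L^2$ rate from empirical
process theory, then passes to the uniform norm through a Sobolev embedding
that holds only in one dimension. We give a short, self-contained proof for
every dimension. The idea is to average the fitted and true responses over all
inputs but one, without inverting either link. These univariate averages
control the optimality gap, and one union bound controls their error. For the
same estimator and under the same assumptions, the argument gives the faster
rate $\OP(n^{-2k/(6k+3)})$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many scientific instruments are now designed by simulation, and a single run can
be so slow that all runs must be launched together. The designer then observes a
deterministic function $f$ at points $\bx_1,\dots,\bx_n$ of a box
$\cX=\prod_{l=1}^d[L_l,U_l]$, and must estimate a point
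\[
\bx^*\in\Argmin_{\bx\in\cX}f(\bx).
\]
An estimate $\hat\bx_n^*$ is judged by its optimality gap
$f(\hat\bx_n^*)-f(\bx^*)$. If only smoothness is assumed, the guarantees on this
gap weaken quickly as $d$ grows.

\citet{kim2025} introduced Black-box Optimization via Marginal Means (BOMM) for
objectives that become additive after an unknown monotone transformation. Their
main result (their Theorem~1) bounds the gap by $\OP(n^{-k/(4k+2)})$, where $k$
is the order of smoothness, so that the exponent is free of $d$. The only
argument we know for this theorem is the original one. It starts from a
regression theorem of \citet{horowitz2007} and aims to show that the fitted
surface is uniformly accurate on $\cX$. This requires substantial machinery, and
the passage to the uniform norm is not justified when $d\ge2$.

We show that uniform accuracy on $\cX$ can be dispensed with. It is enough to
control the error after averaging over $d-1$ of the inputs, which leaves a
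Lipschitz function of one variable. The resulting proof uses calculus, a count of
lattice paths and Markov's inequality. It invokes no result from either of the
two papers, and it raises the exponent by a factor of $4/3$.

Section~\ref{sec:background} recalls the estimator and the earlier analyses, and
gives an example that motivates our approach. Section~\ref{sec:main} introduces
the marginal means that we use and states the theorem.
Section~\ref{sec:conclusion} closes with open questions. The whole proof is in
Appendix~\ref{app:proof}.

\section{Background and Motivation}\label{sec:background}

We begin with the model and the estimator, and then explain the obstacle to an
analysis in the uniform norm.

\subsection{Generalized additive modeling and BOMM}\label{sec:model}

A generalized additive model (GAM) with link $\phi$ has the form
\begin{equation}\label{eq:gam}
f=\phi\circ h,\qquad h(\bx)=h_1(x_1)+\dots+h_d(x_d).
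\end{equation}
Write $\|u\|_n^2=n^{-1}\sum_{i=1}^nu(\bx_i)^2$. Fix an integer $k\ge2$ and
constants $\nu_2\ge\nu_1>0$, and let $\lambda_n>0$ be a possibly random penalty
parameter. Following \citet{horowitz2007}, \citet{kim2025} fit \eqref{eq:gam} by
minimizing
\begin{equation}\label{eq:criterion}
\big\|\psi\circ(g_1+\dots+g_d)-f\big\|_n^2+\lambda_n^2J(\psi),
\qquad
J(\psi)=\|\psi^{(k)}\|_{L^2}^{\nu_1}+\|\psi'\|_{L^2}^{\nu_2},
\end{equation}
over links\footnote{The range of integration in $J$ is left implicit in
\citet{kim2025}. We take it to be $\mathbb R$. The proof also applies to a fixed
interval containing the arguments of the links, since a monotone Lipschitz link
extends to $\mathbb R$ by constants.} $\psi$ and components
$g_l:[L_l,U_l]\to\mathbb R$ that satisfy
\begin{equation}\label{eq:constraints}
\sum_{l=1}^d\Big(\|g_l^{(k)}\|_{L^2}^2+\|g_l'\|_{L^2}^2\Big)=1,
\qquad \psi'>0.
\end{equation}
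Let $(\hat\phi,\hat h_1,\dots,\hat h_d)$ be any feasible tuple whose criterion
is within $\lambda_n^2$ of the infimum. This covers every exact minimizer, and
it avoids assuming that one exists. Put
$\hat f=\hat\phi\circ(\hat h_1+\dots+\hat h_d)$.

BOMM minimizes each marginal mean of the transformed fit
$\hat\phi^{-1}\circ\hat f$. As this function is additive, the estimator is
\begin{equation}\label{eq:bomm}
\hat\bx_n^*=(\hat x_{n,1}^*,\dots,\hat x_{n,d}^*),\qquad
\hat x_{n,l}^*\in\Argmin_{t\in[L_l,U_l]}\hat h_l(t),
\end{equation}
with ties broken arbitrarily.

\subsection{Existing analyses}\label{sec:existing}

Two routes start from the work of \citet{horowitz2007}. The first uses their
Theorem~2.2, which gives $\|\hat f-f\|_{L^2}=\OP(n^{-k/(2k+1)})$ by empirical
process theory and entropy bounds for Sobolev classes. \citet{kim2025} bound the
gap by $2\|\hat f-f\|_\infty$. They then use a Sobolev embedding and the
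Gagliardo--Nirenberg inequality to bound this by a multiple of
$\|\hat f-f\|_{L^2}^{1/2}$. The embedding in question,
$W^{1,2}(\cX)\subset L^\infty(\cX)$, fails for $d\ge2$.

A second route would use Theorem~3.2 of \citet{horowitz2007}, which gives $L^2$
rates for the individual components. That result builds on the same theory. It
also requires $\phi'$ to be bounded away from zero and at least two components
to be nonconstant. Neither is assumed by \citet{kim2025}, whose hypotheses allow,
for example, a link equal to $z^3$ near zero.

\subsection{A motivating example}\label{sec:example}

The difficulty with the uniform norm persists within the class of smooth GAMs.
On $[0,1]^d$, let $s=x_1+\dots+x_d$ and compare
\[
f(\bx)=s\qquad\text{with}\qquad f_r(\bx)=s-(r-s)_+^{k+1},\quad 0<r\le1,
\]
where $a_+=\max(a,0)$. Both links are increasing, and their first $k$
derivatives are bounded on $[0,d]$ uniformly in $r$. The functions differ only
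on a set of volume at most $r^d$, and
\[
\|f_r-f\|_\infty=r^{k+1},\qquad \|f_r-f\|_{L^2}\le r^{k+1+d/2}.
\]
Hence $\|f_r-f\|_\infty/\|f_r-f\|_{L^2}^{1/2}\to\infty$ as $r\to0$ whenever
$d>2k+2$. Moreover, for $r=n^{-2/d}$, a uniform random design gives identical
data for the two functions with probability at least $1-1/n$, although their
values at the origin differ by $n^{-2(k+1)/d}$.

This discrepancy is harmless for optimization, since both functions are
minimized at the origin. It also nearly disappears on averaging over $d-1$
inputs, after which it is at most $r^{k+d}\le n^{-2}$. This suggests measuring
the error only after such averaging.

\section{Analysis via Untransformed Marginal Means}\label{sec:main}

We now describe the argument and the ideas it borrows, and then state the result.

\subsection{The untransformed marginal means}\label{sec:marginal}

Let $\mu$ be the uniform probability measure on $\cX$. Write $\bx_{-l}$ for the
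inputs other than $x_l$, and $\mu_{-l}$ for their uniform distribution. For a
continuous function $g$ on $\cX$, define
\begin{equation}\label{eq:marginal}
M_lg(t)=\int g(t,\bx_{-l})\,d\mu_{-l},\qquad t\in[L_l,U_l],
\end{equation}
where $t$ occupies the $l$-th coordinate. If $d=1$, then $M_1g=g$.

We apply $M_l$ directly to $f$ and $\hat f$. Because $\hat\phi$ is increasing,
the coordinate $\hat x_{n,l}^*$ in \eqref{eq:bomm} also minimizes $M_l\hat f$.
We therefore never need to compare $\hat\phi$ with $\phi$, or $\hat h_l$ with
$h_l$. Averaging helps in two further ways. It smooths out the zeros of $\phi'$,
so that the gap of $f$ is at most a constant times the sum of the gaps of the
$M_lf$. It also makes errors easy to detect. An error of order $\eps$ in
$M_l\hat f$ persists across a slab of volume of order $\eps$, whereas an error
of order $\eps$ in $\hat f$ may be confined to a volume of order $\eps^d$.

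The ingredients have a long history. In discrete parameter design,
\citet{wu1987} gave a monotonicity condition under which marginal means locate
the optimum; see Proposition~1 of \citet{mak2019} and the discussion after it.
Our Lemma~\ref{lem:gap} is a quantitative version of this principle for smooth
GAMs. Averaging out inputs is also the basis of marginal integration in additive
regression \citep{linton1995}. \citet{kim2025} compare fitted and true marginal
means in the consistency proof for their Gaussian process method, where the link
is known and the means are taken on the transformed scale. On the statistical
side, we use the basic inequality for penalized least squares
\citep{vandegeer2000} and the covering of Lipschitz functions due to
\citet{kolmogorov1959}, applied component by component as in
\citet{horowitz2007}. Discarding errors below a tolerance is a standard device
in learning theory \citep{vapnik1995,anthony2000}.

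\subsection{Optimization consistency and rate}\label{sec:rate}

The hypotheses are Assumptions 1--4 of \citet{kim2025}.

\begin{assumption}\label{as:smooth}
The representation \eqref{eq:gam} holds with $\phi,h_1,\dots,h_d$ of class
$C^k$, $k\ge2$, each having a square-integrable $k$-th derivative.
\end{assumption}

\begin{assumption}\label{as:monotone}
If $z<z'$, then $\phi(z)<\phi(z')$.
\end{assumption}

\begin{assumption}\label{as:design}
The points $\bx_1,\dots,\bx_n$ are independent with common law $\mu$.
\end{assumption}

\begin{assumption}\label{as:penalty}
Both $n^{k/(2k+1)}\lambda_n$ and its reciprocal are bounded in probability.
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:smooth}--\ref{as:penalty} hold. For every $d\ge1$,
the estimator defined by \eqref{eq:criterion}--\eqref{eq:bomm} satisfies
\[
|f(\hat\bx_n^*)-f(\bx^*)|=\OP\big(n^{-2k/(6k+3)}\big).
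\]
In particular, the gap is $\OP(n^{-k/(4k+2)})$, as stated in Theorem~1 of
\citet{kim2025}. As in that theorem, the implied constants may depend on $f$
and $d$.
\end{theorem}

\noindent Appendix~\ref{app:proof} contains the proof.

Three comments are in order. First, the minimizer need not be unique or
interior, $\phi'$ may vanish, and any of the components may be constant. Second,
the exponent rises from $1/5$ to $4/15$ when $k=2$, and its limit for large $k$
rises from $1/4$ to $1/3$. Finally, the proof does not use the lower bound on
$\lambda_n$ in Assumption~\ref{as:penalty}. For any positive
$\lambda_n=\OP(n^{-1/2})$, taking $\eps=n^{-1/3}$ in \eqref{eq:final} below gives
the rate $\OP(n^{-1/3})$ for every $k\ge2$.

\section{Conclusion}\label{sec:conclusion}

The rate for BOMM follows from three facts. The fit is a Lipschitz GAM with small
residuals, such functions are few enough for a union bound, and their
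untransformed marginal means control the optimality gap. We do not claim that the
exponent obtained is optimal, since the argument uses higher derivatives only to
bound first derivatives. It would be interesting to determine the best exponent
for each $k$, and the dependence of the constants on $d$.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We may assume that $f$ is nonconstant. The letter $C$ denotes a deterministic
constant that may change between occurrences. It depends only on
$\phi,h_1,\dots,h_d,\cX,k,\nu_1$ and $\nu_2$.

For $K>0$, let $\cG_K$ be the set of functions $g=\psi\circ(g_1+\dots+g_d)$ on
$\cX$ such that $\psi:\mathbb R\to\mathbb R$ and all the $g_l$ are
$K$-Lipschitz, and $\|g-f\|_\infty\le K$. The first lemma places the fit in one
such set.

\begin{lemma}\label{lem:fit}
There is a deterministic $K$, independent of $n$, such that
$\|\hat f-f\|_n\le K\lambda_n$ and $\hat f\in\cG_K$ whenever $\lambda_n\le1$.
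\end{lemma}

\begin{proof}[Proof (Lemma \ref{lem:fit})]
Rescale $h$ and the argument of $\phi$ so that the $h_l$ satisfy the
normalization in \eqref{eq:constraints}. Multiply $\phi'$ by a smooth,
nonnegative, compactly supported function equal to one on the interval $h(\cX)$,
and integrate. This gives a nondecreasing link $\phi_0$ with $\phi_0\circ h=f$
and $J(\phi_0)<\infty$. The tuple $(\phi_0+t\arctan,h_1,\dots,h_d)$ is feasible
for every $t>0$. Comparing the fit with it and letting $t\downarrow0$ gives
\[
\|\hat f-f\|_n^2+\lambda_n^2J(\hat\phi)\le\lambda_n^2\{J(\phi_0)+1\}.
\]
Thus $\|\hat f-f\|_n\le C\lambda_n$. In view of \eqref{eq:constraints}, it also
follows that the first and $k$-th derivatives of
$\hat\phi,\hat h_1,\dots,\hat h_d$ have $L^2$ norms at most $C$.

On a compact interval $I$ of fixed length,
\[
\sup_I|v'|\le C\big(\|v'\|_{L^2(I)}+\|v^{(k)}\|_{L^2(I)}\big).
\]
Indeed, by Taylor's formula $v'$ is uniformly within $C\|v^{(k)}\|_{L^2(I)}$ of
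a polynomial of degree at most $k-2$, and the uniform and $L^2$ norms are
equivalent on these polynomials. Apply this to $\hat h_l$ on $[L_l,U_l]$, and to
$\hat\phi$ on every unit interval. All these functions are then $C$-Lipschitz,
and hence so is $\hat f-f$. If $\lambda_n\le1$, then $|\hat f-f|\le C$ at some
design point, and therefore $\|\hat f-f\|_\infty\le C$.
\end{proof}

\noindent Fix this $K$. The second lemma passes from the design points to the
whole domain.

\begin{lemma}\label{lem:sample}
Let $0<\eps\le1$. With probability at least $1-e^{-1/\eps}$, every $g\in\cG_K$
satisfies
\[
\int\big(|g-f|-3\eps\big)_+\,d\mu\le\frac{2\|g-f\|_n^2+C/n}{\eps}.
\]
\end{lemma}

\begin{proof}[Proof (Lemma \ref{lem:sample})]
We first find a set $\mathcal N\subset\cG_K$ of at most $e^{C/\eps}$ functions
that approximates every member of $\cG_K$ uniformly to within $\eps$. By
shifting the argument of $\psi$, we may take $g_l(L_l)=0$ for all $l$. Each of
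$\psi,g_1,\dots,g_d$ is then evaluated only on a fixed compact interval, where it
is bounded by $C$. Put $\delta=\eps/(2+2dK)$. For each such function $v$, record
the integers $\lfloor v/\delta\rfloor$ along a fixed grid that includes the
endpoints, has spacing at most $\delta/K$, and has at most $C/\delta$ points.
Consecutive integers differ by at most one, so there are at most
$(C/\delta)3^{C/\delta}$ records. Two functions with the same record differ by at
most $2\delta$. Hence two members of $\cG_K$ with the same $d+1$ records differ
by at most $2\delta+2dK\delta=\eps$. To form $\mathcal N$, keep one member for
each list of records that occurs.

For $\tilde g\in\mathcal N$, let $u=(|\tilde g-f|-2\eps)_+$, which takes values
in $[0,K]$. Since $e^{-a}\le1-a/2$ for $0\le a\le1$, independence gives
\[
\mathbb E\exp\Big\{-\frac1K\sum_{i=1}^nu(\bx_i)\Big\}
\le\Big(1-\frac1{2K}\int u\,d\mu\Big)^n
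\le\exp\Big\{-\frac n{2K}\int u\,d\mu\Big\}.
\]
By Markov's inequality and a union bound, with probability at least
$1-e^{-1/\eps}$,
\begin{equation}\label{eq:union}
\int u\,d\mu\le\frac2n\sum_{i=1}^nu(\bx_i)
+\frac{2K}{n}\Big(\log|\mathcal N|+\frac1\eps\Big)
\qquad\text{for all }\tilde g\in\mathcal N.
\end{equation}
Given $g\in\cG_K$, choose $\tilde g\in\mathcal N$ with
$\|g-\tilde g\|_\infty\le\eps$. Then, pointwise,
\[
(|g-f|-3\eps)_+\le u\le(|g-f|-\eps)_+\le(g-f)^2/\eps.
\]
Substituting these bounds and $\log|\mathcal N|\le C/\eps$ into
\eqref{eq:union} proves the lemma.
\end{proof}

\noindent The last lemma reduces the optimality gap to $d$ univariate gaps.

\begin{lemma}\label{lem:gap}
For every $\bx\in\cX$,
\[
f(\bx)-f(\bx^*)\le C\sum_{l=1}^d\big\{M_lf(x_l)-M_lf(x_l^*)\big\}.
\]
\end{lemma}

\begin{proof}[Proof (Lemma \ref{lem:gap})]
If $f$ depends on only one input, the sum equals $f(\bx)-f(\bx^*)$. Otherwise,
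for every $l$, the range of $S_l(\bx_{-l})=\sum_{j\ne l}h_j(x_j)$ is an interval
of positive length. For $s$ in the range of $h_l$, put
\[
\Phi_l(s)=\int\phi(s+S_l)\,d\mu_{-l},\qquad\text{so that}\qquad
\Phi_l'(s)=\int\phi'(s+S_l)\,d\mu_{-l}.
\]
The last integrand is continuous and nonnegative. It is not identically zero,
because $\phi$ is not constant on any interval. Thus $\Phi_l'$ is positive and
continuous on the compact range of $h_l$, and some $c>0$ bounds all the
$\Phi_l'$ from below. Now $M_lf=\Phi_l\circ h_l$, and $x_l^*$ minimizes $h_l$ by
Assumption~\ref{as:monotone}. Hence
\[
\sum_{l=1}^d\big\{M_lf(x_l)-M_lf(x_l^*)\big\}
\ge c\,\{h(\bx)-h(\bx^*)\}
\ge\frac{c}{\max_{h(\cX)}\phi'}\,\{f(\bx)-f(\bx^*)\}.\qedhere
\]
\end{proof}

\noindent It remains to combine the three lemmas.

\begin{proof}[Proof (Theorem \ref{thm:main})]
Let $\Delta=\hat f-f$. Since $\hat\phi$ is increasing and $\hat x_{n,l}^*$
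minimizes $\hat h_l$, we have $M_l\hat f(\hat x_{n,l}^*)\le M_l\hat f(x_l^*)$.
Therefore $M_lf(\hat x_{n,l}^*)-M_lf(x_l^*)\le2\|M_l\Delta\|_\infty$, and
Lemma~\ref{lem:gap} gives
\begin{equation}\label{eq:reduction}
0\le f(\hat\bx_n^*)-f(\bx^*)\le C\max_l\|M_l\Delta\|_\infty.
\end{equation}

Fix $0<\eps\le1$, and suppose that $\lambda_n\le1$ and that the event in
Lemma~\ref{lem:sample} occurs. Any $t\in[L_l,U_l]$ lies in a subinterval $I$ of
length $\eps(U_l-L_l)$, and the slab $\{x_l\in I\}$ has $\mu$-measure $\eps$. By
Lemma~\ref{lem:fit}, $M_l\Delta$ is $C$-Lipschitz, so $M_l\Delta(t)$ is within
$C\eps$ of the average of $M_l\Delta$ over $I$. Consequently
\[
|M_l\Delta(t)|\le C\eps+\frac1\eps\int_{\{x_l\in I\}}|\Delta|\,d\mu
\le(C+3)\eps+\frac1\eps\int\big(|\Delta|-3\eps\big)_+\,d\mu.
\]
By Lemmas~\ref{lem:fit} and~\ref{lem:sample}, the last integral is at most
$C(\lambda_n^2+n^{-1})/\eps$. With \eqref{eq:reduction}, this yields
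\begin{equation}\label{eq:final}
0\le f(\hat\bx_n^*)-f(\bx^*)\le
C\Big(\eps+\frac{\lambda_n^2+n^{-1}}{\eps^2}\Big).
\end{equation}

Take $\eps=n^{-2k/(6k+3)}$. By Assumption~\ref{as:penalty},
$\lambda_n^2+n^{-1}=\OP(\eps^3)$, so the right side of \eqref{eq:final} is
$\OP(\eps)$. The probability that \eqref{eq:final} fails is at most
$e^{-1/\eps}+\mathbb P(\lambda_n>1)$, which tends to zero. This proves the first
assertion. The second follows because $2k/(6k+3)>k/(4k+2)$.
\end{proof}

\end{document}
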